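# A Network-Size-Free Guarantee for Static Booking Limits under a Spiked Multinomial Logit Choice Model

Claude

*Autonomous unpublished manuscript*

Airlines commonly close fare classes by counting bookings against limits that are set in advance. Under the *spiked multinomial logit* (spiked-MNL) choice model, Cao, Kleywegt, and Wang (2022) proved that one such policy is asymptotically optimal when the network is fixed and all demands and capacities grow together. We give a finite guarantee that does not depend on the size of the network. Suppose that customers arrive in disjoint markets according to homogeneous Poisson processes and that the spike effect is nonnegative. Suppose also that every flight has at least $c_{\min}$ seats, every itinerary uses at most $L$ flights, and the no-purchase probability is never below $1/\beta$. We construct a deterministic, static, nested booking limit policy that earns at least a fraction $1-9\beta\sqrt{L/c_{\min}}$ of the fluid upper bound. The fraction does not depend on the fares, the arrival rates, or the numbers of products, markets, and flights. The order $c_{\min}^{-1/2}$ is best possible for policies that observe only the sequence of sales, and policies that divide the seats among itineraries in advance admit no guarantee of this kind.

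*Key words*: network revenue management; booking limits; discrete choice model; performance guarantee

## 1. Introduction

In airline revenue management (RM), a *product* is a fare class on an itinerary, and the airline decides which products to keep open as seats are sold. A static booking limit policy fixes thresholds before sales begin and closes a product permanently when a booking count reaches its threshold. It needs no clock and no reoptimization. It is hard to analyze under customer choice, because products close in random order and each closure redirects demand.

Cao et al. (2022, Theorem 3) established asymptotic optimality of booking limits under the spiked-MNL model, in which the cheapest open class of an itinerary has extra attractiveness. They fix a network and multiply all capacities and arrival rates by $\theta$. A policy that gives each product its own allotment of seats then loses $o(\theta)$ in expected revenue.

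In that regime, every product that is offered sells in large numbers. In a hub-and-spoke network, however, a flight may be shared by hundreds of itineraries that each sell a seat or less on average. We ask whether booking limits remain near optimal when only the flights are large. Our contributions are as follows.

- Assume homogeneous Poisson arrivals, disjoint markets, and nonnegative spikes. We construct a static nested booking limit policy whose relative loss against the fluid bound is at most $9\beta\sqrt{L/c_{\min}}$ (Theorem 1). Here $c_{\min}$ is the smallest capacity, $L$ is the largest number of flights in an itinerary, and $1/\beta$ is the smallest no-purchase probability. On a fixed network the loss is $O(\sqrt\theta)$. For bounded $L$ and $\beta$, the convergence is uniform over all networks.
- With an additional relative loss of $\sqrt{5\beta\ln(mc_{\min})/c_{\min}}$, where $m$ is the number of flights, the arrival rate of each market may vary over time in an arbitrary, unknown way. Only its expected total must be known (Theorem 2).
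- The order $c_{\min}^{-1/2}$ cannot be improved by any policy that observes only the sequence of sales, even when the benchmark is the optimal dynamic policy (Theorem 3).

Our policy differs from that of Cao et al. (2022) in that itineraries share seats. Example 1 shows that this change is necessary. It also creates the main difficulty: when a flight sells out, its customers move to other flights, which may sell out in turn.

**Notation.** We write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. The vector $\mathbf e_g$ is the $g$th unit vector, and $\mathbb 1(\cdot)$ is an indicator. The words increasing and decreasing are used in the weak sense.

## 2. Literature Review

The standard fluid bound for choice-based network RM is the choice-based deterministic linear program (CDLP) of Gallego et al. (2004) and Liu and van Ryzin (2008). Gallego et al. (2015) rewrote it in sales variables for attraction models. Dai et al. (2014) introduced the spiked-MNL model. Cao et al. (2022), the work closest to ours, showed that its efficient assortments are nested by revenue and proved the limit theorem described above.

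For independent demand, Cooper (2002) proved asymptotic optimality of booking limits. Jasin and Kumar (2013) showed that re-solving need not improve the order of their loss. Partitioned limits under choice resemble stocking decisions under stockout-based substitution. For that problem under the MNL model, Zhang et al. (2025) obtain an optimality gap that does not depend on the number of products. Their model has one market and no shared resources.

Guarantees in terms of the smallest capacity are known for other kinds of control. Ma et al. (2021) obtain them for assortment calendars when each product uses one resource. For networks, Bai et al. (2023) obtain a relative loss of order $\sqrt{\log c_{\min}/c_{\min}}+L/c_{\min}$, and Li et al. (2024) give related results that include customer choice. These bounds do not involve $\beta$, but the policies follow a calendar or randomize for each customer. Re-solving gives bounded loss on a fixed network under nondegeneracy (Jasin and Kumar 2012), and under the MNL model without it (Li et al. 2026). Theorem 3 shows that static booking limits cannot do this. To our knowledge, no earlier guarantee for booking limits in choice-based network RM is uniform in the size of the network.

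Our proofs borrow several ideas. Summarizing a set of fare classes by its total demand and revenue follows the fare transformation of Fiig et al. (2010). Proposition 2 adapts the rounding method of Beck and Fiala (1981). The sample path comparisons are of the type used by Mahajan and van Ryzin (2001). We also use the correlation inequality of Harris (1960), which Bachmann and Peccati (2016) applied to other tail bounds for Poisson functionals.

## 3. Model Formulation

Let $\mathcal F$ be a set of $m$ flights with integer capacities $c_f\ge1$, and let $c_{\min}=\min_f c_f$. Each itinerary $g\in\mathcal G$ uses one seat on each flight of a nonempty set $\mathcal F_g$, where $|\mathcal F_g|\le L$. Let $\mathcal G_f$ be the set of itineraries that use flight $f$. The products of itinerary $g$ form a set $\mathcal J^g$ and have distinct fares $r_j$.

The itineraries are partitioned into markets $\mathcal G(h)$, $h\in\mathcal H$. Customers of market $h$ arrive during $[0,1]$ according to a Poisson process with rate $\lambda_h>0$, independently across markets. When $g$ and $h$ appear together, $h$ is the market of $g$.

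A *menu* is a subset $S\subset\mathcal J^g$. It is *nested-by-revenue* if it consists of the $|S|$ most expensive products of $\mathcal J^g$. The attractiveness $\tilde v(j,S)$ of $j\in S$ is $w_j$ if $j$ is the cheapest product in $S$, and $v_j$ otherwise.

**Assumption 1.** *For every product $j$, $w_j\ge v_j>0$.*

Let
$$W(S)=\sum_{j\in S}\tilde v(j,S),\qquad \rho(S)=\sum_{j\in S}r_j\tilde v(j,S).$$
An *assortment* $A$ consists of a menu $A_g$ for each itinerary. We normalize the no-purchase attractiveness to one. A customer of market $h$ buys nothing, or buys $j\in A_g$, with respective probabilities
$$P^h_{0:A}=\frac1{1+\sum_{g\in\mathcal G(h)}W(A_g)},\qquad P^h_{j:A}=\tilde v(j,A_g)\,P^h_{0:A}.$$
Let $\beta=\max_{h,A}1/P^h_{0:A}$. Then, for any menus,
$$\sum_{g\in\mathcal G(h)}W(A_g)\le\beta-1.\tag{1}$$
An itinerary cannot be offered once one of its flights is full. We denote the revenue of a policy by $Z$.

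## 4. Deterministic Approximation

### 4.1. Choice-Based Deterministic Linear Program

For a capacity vector $\mathbf c'\ge\mathbf 0$, the CDLP chooses a probability distribution $\alpha$ over assortments:
$$\begin{aligned}z(\mathbf c')=\max_\alpha\ &\sum_A\alpha(A)\sum_{g\in\mathcal G}\lambda_h\,\rho(A_g)P^h_{0:A}\\ \text{s.t. }&\sum_A\alpha(A)\sum_{g\in\mathcal G_f}\lambda_hW(A_g)P^h_{0:A}\le c'_f\qquad\forall f\in\mathcal F.\end{aligned}\tag{2}$$
The value $z^{\rm CDLP}=z(\mathbf c)$ bounds the expected revenue of every policy (Liu and van Ryzin 2008).

Fix an optimal solution $\alpha$ of (2) and optimal dual prices $\boldsymbol\pi\ge\mathbf 0$ for the capacity constraints. Let $p_g=\sum_{f\in\mathcal F_g}\pi_f$, and define
$$R_h(A)=P^h_{0:A}\sum_{g\in\mathcal G(h)}\big(\rho(A_g)-p_gW(A_g)\big),\qquad R_h=\max_AR_h(A)\ge0.$$
The markets have disjoint products, so strong duality gives
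$$z(\mathbf c')=\boldsymbol\pi^\top\mathbf c'+\sum_h\lambda_hR_h.\tag{3}$$

The first result shows that two menus per itinerary suffice. Its nested-by-revenue part is due to Cao et al. (2022). All proofs are in the appendix.

**Proposition 1.** *Under Assumption 1, each itinerary has nested-by-revenue menus $S_g^-\subset S_g^+$ with the following properties, where $W_g^\pm=W(S_g^\pm)$ and $\rho_g^\pm=\rho(S_g^\pm)$.*

*(a) If $A_g\in\{S_g^-,S_g^+\}$ for all $g$, then $R_h(A)=R_h$ for all $h$.*

*(b) If $\alpha(A)>0$, then $W_g^-\le W(A_g)\le W_g^+$ for all $g$.*

*(c) $0\le\rho_g^-\le\rho_g^+$.*

### 4.2. Sales Plans

Let $D_g=W_g^+-W_g^-$. A *plan* is a pair $(\mathbf y,\mathbf u)$ that satisfies
$$u_h+\sum_{g\in\mathcal G(h)}\big(W_g^-u_h+y_g\big)=\lambda_h\quad\forall h,\qquad 0\le y_g\le D_gu_h\quad\forall g.\tag{4}$$
The quantity $u_h$, which is necessarily positive, is the number of customers who buy nothing. The *sales* of itinerary $g$ are $x_g=W_g^-u_h+y_g$, and the *load* of flight $f$ is $\ell_f=\sum_{g\in\mathcal G_f}x_g$. Itinerary $g$ is *marginal* if $0<y_g<D_gu_h$. Only marginal itineraries will need a booking limit.

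By Proposition 1(b), the sales under $\alpha$ form a plan, with $u_h=\lambda_h\sum_A\alpha(A)P^h_{0:A}$. Its loads $\ell_f^0$ satisfy $\ell_f^0\le c_f'$, with equality if $\pi_f>0$.

Integer limits cannot reproduce small values of $y_g$, and many such errors may accumulate on one flight. The next result removes the small values.

**Proposition 2.** *For every $\Delta>0$, there is a plan with at most $m$ marginal itineraries, each having $y_g\ge\Delta$, whose loads satisfy $|\ell_f-\ell_f^0|\le\beta L\Delta$ for all $f$.*

## 5. Static Booking Limit Controls

A *two-menu policy* assigns to each itinerary nested-by-revenue menus $S_g^-\subset S_g^+$ and a limit $b_g\in\{0,1,\dots,\infty\}$. It offers

- $S_g^+$ while itinerary $g$ has fewer than $b_g$ bookings,
- $S_g^-$ afterward, and
- nothing on $g$ once a flight of $\mathcal F_g$ is full.

This is a form of theft nesting, because every booking on an itinerary counts against the limit of its cheaper classes. A closed product never reopens.

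### 5.1. Booking Limits from a Sales Plan

The *free process* runs the policy without capacity constraints. Let $X_g(t)$ be its number of bookings on $g$ by time $t$, and let $K_f(t)=\sum_{g\in\mathcal G_f}X_g(t)$. For an integer $k$, let $(W_g(k),\rho_g(k))$ equal $(W_g^+,\rho_g^+)$ if $k<b_g$ and $(W_g^-,\rho_g^-)$ otherwise.

The no-purchase probability in the free process is
$$Q_h(t)=\Big(1+\sum_{g\in\mathcal G(h)}W_g(X_g(t))\Big)^{-1}\in[1/\beta,1].$$
Its expected revenue on itinerary $g$ is $V_g=\lambda_h\int_0^1\mathsf E[\rho_g(X_g(t))Q_h(t)]\,dt$. Define
$$\hat u_h(\mathbf b)=\lambda_h\int_0^1\mathsf E[Q_h(t)]\,dt,\qquad \hat y_g(\mathbf b)=\lambda_hD_g\int_0^1\mathsf E\big[Q_h(t)\mathbb 1(X_g(t)<b_g)\big]\,dt.$$
Then $(\hat{\mathbf y},\hat{\mathbf u})$ is a plan with sales $\mathsf E[X_g(1)]$. We choose the limits to match this plan to the plan of Proposition 2. From now on,
$$\varepsilon=\beta\sqrt{L/c_{\min}}.$$

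**Algorithm 1** (input: a slack $\delta\ge0$ with $4\varepsilon+\delta<1$).

1. Solve (2) with $\mathbf c'=(1-2\varepsilon-\delta)\mathbf c$, and take the menus of Proposition 1.
2. Take the plan $(\mathbf y,\mathbf u)$ of Proposition 2 with $\Delta=\sqrt{c_{\min}/L}$.
3. Set $b_g=\infty$ if $y_g=D_gu_h$, and $b_g=0$ otherwise.
4. While some marginal itinerary $g$ has $\hat y_g(\mathbf b)\le y_g-1$, increase $b_g$ by one.

**Proposition 3.** *Algorithm 1 terminates, and at most $m$ of its limits satisfy $0<b_g<\infty$. The resulting free process satisfies*
$$\mathsf E[K_f(1)]\le(1-\delta)c_f\quad\forall f,\qquad\sum_gV_g\ge(1-4\varepsilon-\delta)\,z^{\rm CDLP}.$$

Step 4 uses expectations in a single market without capacity constraints. We take them as exact and make no claim about running time.

### 5.2. Performance Guarantees

Our main result concerns the policy with capacities enforced.

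**Theorem 1.** *In the model of Section 3 under Assumption 1, there is a two-menu policy with*
$$\mathsf E[Z]\ \ge\ \left(1-9\beta\sqrt{\frac{L}{c_{\min}}}\right)z^{\rm CDLP}.$$
*Whenever the factor in parentheses is positive, Algorithm 1 with $\delta=3\varepsilon$ gives such a policy.*

If capacities and arrival rates are multiplied by $\theta$, then $\beta$ and $L$ do not change. The revenue $Z^\theta$ of the policy therefore satisfies
$$0\le\theta z^{\rm CDLP}-\mathsf E[Z^\theta]\le9\beta\sqrt{L/c_{\min}}\;z^{\rm CDLP}\sqrt\theta.$$
Theorem 1 also allows the network to grow with the capacities, at any speed, provided that $\beta^2L/c_{\min}\to0$.

The proof has three parts. First, one extra customer changes the free bookings by at most one unit in total. Together with Harris's inequality, this shows that $K_f(t)$ exceeds $\mathsf E[K_f(1)]$ by $a$ or more with probability at most $t^a$. Second, the actual sell-out times are not monotone in the set of customers, so we bound them from below by monotone *alarm times*. Third, we derive an integral inequality for the distribution of the alarm times that accounts for all redirected demand. It shows that chains of sell-outs at most double our tail bound, however large the network is.

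The policy does not use time. Theorem 1 therefore remains valid, by a time change, if all arrival rates vary in a common proportion. The next result lets each market have its own booking curve.

**Theorem 2.** *Under Assumption 1, there is a two-menu policy with the following property. For all arrival intensities $\lambda_h(\cdot)$ with $\int_0^1\lambda_h(t)\,dt=\lambda_h$, if customers arrive according to independent Poisson processes with these intensities and the choice parameters are constant over time, then*
$$\mathsf E[Z]\ \ge\ \left(1-5\beta\sqrt{\frac L{c_{\min}}}-\sqrt{\frac{5\beta\ln(mc_{\min})}{c_{\min}}}\right)z^{\rm CDLP}.$$

**Remark 1.** Assumption 1 is used only to show that the two menus are nested. If the policy may switch between two arbitrary menus, the same proofs cover negative spikes. They also cover nested logit models whose nests are the itineraries of a market.

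### 5.3. Limits of Static Controls

The first lower bound shows that itineraries must share seats.

**Example 1.** There are $n\ge c$ markets, each with one itinerary and one product, where $r_j=v_j=w_j=1$ and $\lambda_h=2c/n$. Each itinerary uses its own feeder flight and one common flight. All capacities equal $c$. Thus $L=\beta=2$ and $z^{\rm CDLP}=c$.

If $n=c$, the fluid solution sells one seat per itinerary. The partitioned and nested policies of Cao et al. (2022) then limit each itinerary to one seat and earn $(1-1/e)z^{\rm CDLP}$, however large $c$ is.

For general $n$, a policy that divides the $c$ seats of the common flight among itineraries in advance serves at most $c$ markets. It earns at most $(c/n)z^{\rm CDLP}$, a vanishing fraction as $n\to\infty$. Theorem 1 guarantees the fraction $1-18\sqrt{2/c}$ for every $n$.

Call a policy *sales-based* if its assortment is a function of the ordered list of products sold so far and of a random variable drawn before sales begin. Every static booking limit policy is sales-based, whatever its nesting rule.

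**Theorem 3.** *Consider one flight with capacity $c$ and two markets, each with one product having $v_j=w_j=1$. The fares are $2$ and $1$, and the arrival rates are $c$ and $2c$, respectively. Here $L=1$, $\beta=2$, and $z^{\rm CDLP}=3c/2$. Every sales-based policy has $\mathsf E[Z]\le3c/2-\sqrt c/26$, whereas the optimal policy earns $3c/2-O(1)$.*

## 6. Conclusion

For bounded $L$ and $\beta$, large flights are enough to make static booking limits near optimal under the spiked-MNL model with nonnegative spikes. Individual products and markets may be arbitrarily small, and the worst-case relative loss has order exactly $c_{\min}^{-1/2}$.

The constant in Theorem 1 has not been optimized, and the bound is informative only if $c_{\min}>81\beta^2L$. We do not know the best dependence on $L$, or whether the dependence on $\beta$ can be removed.

## Appendix: Proofs

### A.1. Proof of Proposition 1

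Let $q_g=p_g+R_h\ge0$, and let
$$\varphi_g(S)=\rho(S)-q_gW(S)=\sum_{j\in S}\tilde v(j,S)(r_j-q_g).$$
For every assortment,
$$R_h(A)-R_h=P^h_{0:A}\Big(\sum_{g\in\mathcal G(h)}\varphi_g(A_g)-R_h\Big).$$
The maximum of the left side is zero. Hence $R_h(A)=R_h$ if and only if $A_g$ maximizes $\varphi_g$ for every $g\in\mathcal G(h)$.

Let $S_g^+$ and $S_g^-$ be maximizers of $\varphi_g$ with the largest and the smallest value of $W$. Then (a) holds. By complementary slackness, $\alpha(A)>0$ implies $R_h(A)=R_h$ for all $h$, which gives (b). Part (c) follows from $\rho_g^\pm=\max\varphi_g+q_gW_g^\pm$ and $\max\varphi_g\ge\varphi_g(\varnothing)=0$.

Let $S$ be any maximizer. It contains no product with $r_j<q_g$, because deleting all such products would remove negative terms and, by Assumption 1, would not reduce any remaining term. If $j\in S$ and a more expensive product $i$ were missing, adding $i$ would raise $\varphi_g$ by $v_i(r_i-q_g)>0$. Thus every maximizer is nested-by-revenue, and any two maximizers are ordered by inclusion.

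It remains to show that maximizers $S\subsetneq S'$ satisfy $W(S)<W(S')$. This is clear if $S=\varnothing$. Otherwise, let $k$ be the cheapest product of $S$. Every $j\in S'\setminus S$ has $q_g\le r_j<r_k$, so
$$0=\varphi_g(S')-\varphi_g(S)=\sum_{j\in S'\setminus S}\tilde v(j,S')(r_j-q_g)-(w_k-v_k)(r_k-q_g)<(r_k-q_g)\big(W(S')-W(S)\big).$$
Since $r_k>q_g$, we get $W(S')>W(S)$. Therefore $S_g^-\subset S_g^+$. ∎

### A.2. Proof of Proposition 2

*Initial plan.* By (4), $\mathbf u$ is an affine function of $\mathbf y$. The plans with loads $\ell_f^0$ thus form a nonempty polytope in $\mathbb R^{\mathcal G}$. Start at one of its vertices, where $|\mathcal G|$ linearly independent constraints are tight. The load equations supply at most $m$ of them. A marginal itinerary supplies none, and any other itinerary supplies at most one. Hence at most $m$ itineraries are marginal.

*Rounding steps.* Call an itinerary *full* if $y_g=D_gu_h$, *floating* if it is marginal and $y_g<\Delta$, and *fixed* otherwise. Define
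$$\omega_{fg}=\mathbb 1(g\in\mathcal G_f)+\sum_{i\in\mathcal G(h)\cap\mathcal G_f}W_i^+.$$
By (1), $\sum_f\omega_{fg}\le L+(\beta-1)L=\beta L$. Call flight $f$ *guarded* if $\sum_{g\text{ floating}}\omega_{fg}>\beta L$. If any itinerary is floating, there are fewer guarded flights than floating itineraries.

In one step, we vary the floating coordinates, keep the fixed coordinates constant, keep $y_g=D_gu_h$ for the full itineraries, and determine $\mathbf u$ from (4). The loads are then affine in the floating coordinates. Some nonzero direction therefore leaves all guarded loads unchanged. Move in that direction until a floating coordinate reaches $0$ or $\Delta$, or another itinerary becomes full. The constraints (4) hold throughout.

Each step turns a floating itinerary into a fixed or full one, or a fixed itinerary into a full one. After at most $2|\mathcal G|$ steps, nothing is floating. No step creates a marginal itinerary. At the end, at most $m$ itineraries are marginal, and each has $y_g\ge\Delta$.

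*Change in the loads.* Fix $f$. Its load is constant until the first moment at which $f$ is not guarded. Let $\Phi$ be the set of floating itineraries at that moment, and parametrize the rest of the path continuously by $s\in[0,1]$.

Let $s_g$ be the first $s$ at which $g$ is full, with $s_g=1$ if there is none. Put $\bar y_g(s)=y_g(s\wedge s_g)$. Then $\bar y_g$ is constant for $g\notin\Phi$ and stays in $[0,\Delta]$ for $g\in\Phi$. Moreover,
$$y_g(s)=\bar y_g(s)+D_g\big(u_h(s)-u_h(s\wedge s_g)\big).\tag{A.1}$$
Substituting in (4) gives
$$\Big(1+\sum_{g\in\mathcal G(h)}W_g^-\Big)\big(u_h(s)-u_h(0)\big)+\sum_{g\in\mathcal G(h)}D_g\big(u_h(s)-u_h(s\wedge s_g)\big)=\sum_{g\in\Phi\cap\mathcal G(h)}\big(\bar y_g(0)-\bar y_g(s)\big).$$
At a maximizer of $u_h$, every term on the left is nonnegative. At a minimizer, every term is nonpositive. Consequently,
$$\max u_h-u_h(0)\le\sum_{g\in\Phi\cap\mathcal G(h)}\bar y_g(0),\qquad u_h(0)-\min u_h\le\sum_{g\in\Phi\cap\mathcal G(h)}\big(\Delta-\bar y_g(0)\big),$$
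and so $\max u_h-\min u_h\le\Delta|\Phi\cap\mathcal G(h)|$. By (A.1),
$$|x_g(1)-x_g(0)|\le\Delta\,\mathbb 1(g\in\Phi)+W_g^+\Delta\,|\Phi\cap\mathcal G(h)|.$$
Summing over $g\in\mathcal G_f$ shows that the load of $f$ changes by at most $\Delta\sum_{g\in\Phi}\omega_{fg}\le\beta L\Delta$. ∎

### A.3. Coupling of the Booking Processes

Give each customer of market $h$ independent standard exponential marks $E_i$, $i\in\{0\}\cup\mathcal G(h)$. Suppose that the menu on itinerary $i$ has total attractiveness $a_i$, and let $a_0=1$. The customer selects the index that maximizes $a_i/E_i$. Index $i$ is then selected with probability $a_i/\sum_k a_k$, as required. Ties have probability zero and are broken by a fixed rule.

A customer who selects $i$ still does so if $a_i$ is unchanged and the other values decrease. The fare class within the selected menu $S$ is drawn separately, with probabilities $\tilde v(j,S)/W(S)$. This draw does not affect the later decisions of a two-menu policy.

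Let $\xi$ be the Poisson process of all customers, with their arrival times and marks. For $\boldsymbol\tau\in[0,\infty]^{\mathcal G}$, let $\mathbf X(t;\xi,\boldsymbol\tau)$ be the booking counts when the limits $\mathbf b$ are applied, capacities are ignored, and each itinerary $g$ is offered only at times $t\le\tau_g$. The free process corresponds to $\tau_g=\infty$ for all $g$.

**Lemma A.1.** *If $\xi\subset\xi'$ and $\boldsymbol\tau'\le\boldsymbol\tau$, then $X_g(t;\xi,\boldsymbol\tau)\le X_g(t;\xi',\boldsymbol\tau')$ for all $g$ and all $t\le\tau_g'$.*

*Proof.* Use induction over the arrivals of $\xi'$. A first violation would require a customer of $\xi$ who arrives at some $t\le\tau_g'$, finds equal counts on $g$, and selects $g$ in the first system only.

For such a customer, $g$ has the same attractiveness in both systems. Every other itinerary in the second system is either closed or, by induction, has at least as many bookings as in the first. It is therefore no more attractive. The customer selects $g$ in the second system too, a contradiction. ∎

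**Lemma A.2.** *The free process has the following properties.*

*(a) Adding one customer increases $\mathbf X(t)$ by either $\mathbf 0$ or a unit vector.*

*(b) Increasing a finite limit $b_g$ by one does not increase $X_i(t)$ for any $i\ne g$.*

*Proof.* Consider two copies of the free process with the same limits, the same customers, and states in $\mathbb Z^{\mathcal G}$. Suppose that the first state minus the second is $\mathbf e_g$. Then $g$ is no more attractive in the first copy, and all other itineraries are equally attractive in both.

If the next customer does not select $g$ in the second copy, she makes the same selection in the first. If she selects $g$ in the second copy and $i$ in the first, the difference becomes $\mathbf e_i$, or $\mathbf 0$ if $i=0$. Thus a difference that is $\mathbf 0$ or a unit vector remains of that form. This proves (a).

For (b), let $\mathbf X'$ be the process with limit $b_g+1$. Then $\mathbf X'-\mathbf e_g$ is a copy of the process with the old limits, started at $-\mathbf e_g$. Hence $\mathbf X-(\mathbf X'-\mathbf e_g)\ge\mathbf 0$ at all times. ∎

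### A.4. Proof of Proposition 3

Throughout, "marginal" and "full" refer to the plan $(\mathbf y,\mathbf u)$ of Step 2. The number of bookings made on $g$ before its limit is reached is $X_g(1)\wedge b_g$. For marginal $g$, this gives
$$\hat y_g(\mathbf b)=\frac{D_g}{W_g^+}\,\mathsf E[X_g(1)\wedge b_g].$$

When $b_g$ is increased by one, the old and new processes agree until $X_g$ reaches the old limit. Hence $\hat y_g$ increases by at most one. By Lemma A.2(b), $\hat y_i$ does not increase for any other marginal $i$. Step 4 therefore maintains $\hat y_g\le y_g$ for all marginal $g$.

A full itinerary has $\hat y_g=D_g\hat u_h$, and an itinerary with $y_g=0$ has $\hat y_g=0$. Subtracting the equations (4) of the two plans gives
$$\Big(1+\sum_{g\in\mathcal G(h)}W_g^-+\sum_{g\in\mathcal G(h)\text{ full}}D_g\Big)(\hat u_h-u_h)=\sum_{g\in\mathcal G(h)\text{ marginal}}(y_g-\hat y_g).\tag{A.2}$$
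Thus $\hat u_h\ge u_h$ throughout. If $N_h$ is the number of customers in market $h$, then
$$\hat y_g\ge D_g\hat u_h-\lambda_hD_g\,\mathsf P[N_h\ge b_g]\ge y_g-\lambda_hD_g\,\mathsf P[N_h\ge b_g].$$
The limit $b_g$ is never increased once $\lambda_hD_g\mathsf P[N_h\ge b_g]<1$, so the algorithm terminates. Only marginal itineraries receive positive finite limits, and there are at most $m$ of them.

At termination, every marginal itinerary has $(1-1/\Delta)y_g\le y_g-1<\hat y_g\le y_g$. Market $h$ has at most $\sum_{g\in\mathcal G(h)}y_g/\Delta\le\beta u_h/\Delta=\varepsilon u_h$ marginal itineraries. By (A.2), $u_h\le\hat u_h\le(1+\varepsilon)u_h$. Since $1/\Delta\le\varepsilon$, it follows that
$$(1-\varepsilon)x_g\le\mathsf E[X_g(1)]\le(1+\varepsilon)x_g\qquad\forall g.$$

Because $\beta L\Delta=\varepsilon c_{\min}$, Proposition 2 gives $\ell_f^0-\varepsilon c_f\le\ell_f\le(1-\varepsilon-\delta)c_f$. Hence
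$$\ell_f^0-2\varepsilon c_f\le\mathsf E[K_f(1)]\le(1-\delta)c_f.$$
Proposition 1(a), complementary slackness, and (3) now yield
$$\sum_gV_g=\sum_h\lambda_hR_h+\sum_f\pi_f\,\mathsf E[K_f(1)]\ \ge\ z(\mathbf c')-2\varepsilon\,\boldsymbol\pi^\top\mathbf c\ \ge\ \frac{1-4\varepsilon-\delta}{1-2\varepsilon-\delta}\,z(\mathbf c').$$
The last step uses $\boldsymbol\pi^\top\mathbf c'\le z(\mathbf c')$. Finally, mixing an optimal solution for $\mathbf c$ with the empty assortment shows that $z(\mathbf c')\ge(1-2\varepsilon-\delta)z^{\rm CDLP}$. ∎

### A.5. Proof of Theorem 1

If $9\varepsilon\ge1$, the policy that offers nothing suffices. Assume that $9\varepsilon<1$, and run Algorithm 1 with $\delta=3\varepsilon$.

A function of $\xi$ is *increasing* if adding a customer never lowers it. We use the Poisson form of Harris's inequality (Last 2014, Theorem 8.5): if $U$ and $U'$ are square-integrable increasing functions of a Poisson process, then $\mathsf E[UU']\ge\mathsf E[U]\,\mathsf E[U']$. The inequality reverses if one function is increasing and the other is decreasing.

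By Lemma A.1 and Proposition 1, $W_g(X_g(s))$ and $\rho_g(X_g(s))$ are nonnegative and decreasing in both $\xi$ and $s$. Since $Q_h\ge1/\beta$, it follows that, for $0<s\le1$,
$$\lambda_h\mathsf E[W_g(X_g(s))]\le\frac{\beta\,\mathsf E[X_g(1)]}s,\qquad\lambda_h\mathsf E[\rho_g(X_g(s))]\le\frac{\beta V_g}s.\tag{A.3}$$

**Step 1: A tail bound for the free process.** In the next lemma, arrivals continue after time 1.

**Lemma A.3.** *For any limits $\mathbf b$, any $t>0$, and any $\gamma\ge0$,*
$$\mathsf E\big[e^{\gamma K_f(t)}\big]\le\exp\big(\gamma\,\mathsf E[K_f(te^\gamma)]\big).$$
*In particular, $\mathsf P\big[K_f(t)\ge\mathsf E[K_f(1)]+a\big]\le t^a$ for $0<t\le1$ and $a\ge0$.*

*Proof.* Let $N$ be the number of customers by time $t$, and write $K=K_f(t)$. By Lemma A.2(a), both $K$ and $N-K$ are increasing. Harris's inequality gives
$$\mathsf E[e^{\gamma N}]\ge\mathsf E[e^{\gamma K}]\,\mathsf E[e^{\gamma N}e^{-\gamma K}].$$
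Weighting by $e^{\gamma N}/\mathsf E[e^{\gamma N}]$ multiplies the Poisson intensity on $[0,t]$ by $e^\gamma$. The free counts depend only on the order and the marks of the customers. Under the weighted measure, $K$ therefore has the law of $K_f(te^\gamma)$. Dividing by $\mathsf E[e^{\gamma N}]$ and applying Jensen's inequality gives
$$1\ge\mathsf E[e^{\gamma K}]\,\mathsf E\big[e^{-\gamma K_f(te^\gamma)}\big]\ge\mathsf E[e^{\gamma K}]\,e^{-\gamma\mathsf E[K_f(te^\gamma)]}.$$
The second claim follows from Markov's inequality with $\gamma=\ln(1/t)$. ∎

Let $\kappa=3\varepsilon c_{\min}/2$. Proposition 3 and Lemma A.3 with $a=3\varepsilon c_f/2$ give
$$\mathsf P\big[K_f(t)\ge(1-3\varepsilon/2)c_f\big]\le t^\kappa,\qquad0<t\le1.\tag{A.4}$$

**Step 2: Alarm times.** For $\boldsymbol\sigma\in[0,\infty]^{\mathcal F}$, let $\tau_g(\boldsymbol\sigma)=\min_{f\in\mathcal F_g}\sigma_f$. Let $\boldsymbol\tau^g(\boldsymbol\sigma)$ be the vector $\boldsymbol\tau(\boldsymbol\sigma)$ with its $g$th entry replaced by $\infty$. Define
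$$Y_g(t;\boldsymbol\sigma)=X_g\big(t;\xi,\boldsymbol\tau^g(\boldsymbol\sigma)\big),\qquad\mathcal T_f(\boldsymbol\sigma)=\inf\Big\{t\in[0,1]:\sum_{g\in\mathcal G_f}Y_g(t;\boldsymbol\sigma)\ge c_f\Big\},$$
with $\inf\varnothing=\infty$. Thus $Y_g$ counts the bookings on $g$ if every other itinerary closes according to $\boldsymbol\sigma$ while $g$ does not.

By Lemma A.1, $\mathcal T$ is increasing in $\boldsymbol\sigma$ and decreasing in $\xi$. The iterates $\mathcal T^k(\mathbf 0)$, $k\ge1$, increase with $k$, and their entries are arrival times or $\infty$. They therefore reach a fixed point $\hat{\boldsymbol\sigma}$, whose entries we call the alarm times. Write $\hat\tau_g=\tau_g(\hat{\boldsymbol\sigma})$ and $Y_g(t)=Y_g(t;\hat{\boldsymbol\sigma})$. The alarm times have three properties.

*(i) Each $\hat\sigma_f$ is a stopping time and is decreasing in $\xi$.* Both properties hold for every iterate, by induction, and both pass to the supremum.

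*(ii) If $\boldsymbol\sigma^*$ is the vector of actual sell-out times, then $\hat{\boldsymbol\sigma}\le\boldsymbol\sigma^*$.* Here $\sigma_f^*=\infty$ if $f$ does not sell out. The actual booking process is $\mathbf X^*(t)=\mathbf X(t;\xi,\boldsymbol\tau(\boldsymbol\sigma^*))$. Its $g$th entry agrees with $Y_g(t;\boldsymbol\sigma^*)$ through time $\tau_g(\boldsymbol\sigma^*)$ and is constant afterward. Hence $Y_g(t;\boldsymbol\sigma^*)\ge X_g^*(t)$, and so $\mathcal T(\boldsymbol\sigma^*)\le\boldsymbol\sigma^*$. By induction, every iterate is at most $\boldsymbol\sigma^*$.

*(iii) If some alarm occurs by time $t$, then $K_f(t)\ge c_f$ for some $f$.* Through the time of the earliest alarm, no itinerary has been closed by an alarm. Until then, $Y_g=X_g$ for all $g$.

Let $\Psi(t)=\max_f\mathsf P[\hat\sigma_f\le t]$. By the union bound, $\mathsf P[\hat\tau_g\le t]\le L\Psi(t)$.

**Step 3: Redirected demand.**

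**Lemma A.4.** *For every $g$ and $0<t\le1$, we have $Y_g(t)\ge X_g(t)$ and*
$$\mathsf E[Y_g(t)-X_g(t)]\le\beta^2L\,\mathsf E[X_g(1)]\int_0^t\frac{\Psi(s)}s\,ds.$$

*Proof.* Let $\mathbf X'(t)=\mathbf X(t;\xi,\boldsymbol\tau^g(\hat{\boldsymbol\sigma}))$, so that $X_g'=Y_g$. Lemma A.1 gives $X_g'\ge X_g$, and it gives $X_i'(t)\ge X_i(t\wedge\hat\tau_i)$ for $i\ne g$.

Let $O$ and $O'$ count the customers of market $h$ who buy nothing in $\mathbf X$ and in $\mathbf X'$. The two systems have the same customers, so
$$O'(t)-O(t)=\sum_{i\in\mathcal G(h)}\big(X_i(t)-X_i'(t)\big)\le B(t):=\sum_{i\in\mathcal G(h)\setminus\{g\}}\big(X_i(t)-X_i(t\wedge\hat\tau_i)\big).\tag{A.5}$$

Let $Q_h'$ be the no-purchase probability in $\mathbf X'$. By (i), the offered menus in both systems are predictable, so we may replace counting processes by their intensities inside expectations. Using $W_g(X_g')\le W_g(X_g)$, we get
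$$\begin{aligned}\mathsf E[Y_g(t)-X_g(t)]&=\lambda_h\,\mathsf E\int_0^t\big(W_g(X_g'(s))Q_h'(s)-W_g(X_g(s))Q_h(s)\big)\,ds\\&\le\lambda_h\,\mathsf E\int_0^tW_g(X_g(s))\big(Q_h'(s)-Q_h(s)\big)\,ds\\&=\mathsf E\int_{(0,t]}W_g(X_g(s-))\,d(O'-O)(s).\end{aligned}$$

Let $T_g=\inf\{s\ge0:X_g(s)\ge b_g\}$. For every step function $C$ with $C(0)=0$,
$$\int_{(0,t]}W_g(X_g(s-))\,dC(s)=W_g^-\,C(t)+D_g\,C(t\wedge T_g).$$
By (A.5), replacing $O'-O$ by $B$ can only increase this integral. The process $B$ has intensity at most $\lambda_h\sum_{i\in\mathcal G(h)}W_i^+\mathbb 1(\hat\tau_i\le s)$. Therefore,
$$\mathsf E[Y_g(t)-X_g(t)]\le\sum_{i\in\mathcal G(h)}W_i^+\int_0^t\lambda_h\,\mathsf E\big[W_g(X_g(s))\,\mathbb 1(\hat\tau_i\le s)\big]\,ds.$$
The first factor in the expectation is decreasing in $\xi$, and the second is increasing by (i). Harris's inequality bounds the expectation by $\mathsf E[W_g(X_g(s))]\,L\Psi(s)$. The lemma now follows from (1) and (A.3). ∎

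**Step 4: Distribution of the alarm times.** If $\hat\sigma_f\le t$, then $\sum_{g\in\mathcal G_f}Y_g(t)\ge c_f$. In that case, either the event in (A.4) occurs, or
$$\sum_{g\in\mathcal G_f}\big(Y_g(t)-X_g(t)\big)\ge3\varepsilon c_f/2.$$
Markov's inequality, Lemma A.4, and $\mathsf E[K_f(1)]\le c_f$ give
$$\Psi(t)\le t^\kappa+\frac{2\beta^2L}{3\varepsilon}\int_0^t\frac{\Psi(s)}s\,ds.\tag{A.6}$$

Let $\Gamma=\sup_{0<t\le1}\Psi(t)/t^\kappa$. By (iii) and (A.4), $\Gamma\le m<\infty$. Substituting $\Psi(s)\le\Gamma s^\kappa$ in (A.6) yields
$$\Gamma\le1+\frac{2\beta^2L}{3\varepsilon\kappa}\,\Gamma=1+\frac49\,\Gamma.$$
Hence $\Gamma\le2$, and
$$\mathsf P[\hat\tau_g\le t]\le2Lt^\kappa,\qquad 0<t\le 1.\tag{A.7}$$

**Step 5: Revenue.** Given $\xi$, the $(k+1)$st booking on $g$ has expected fare $\rho_g(k)/W_g(k)\ge0$, where $0/0=0$. Let $H_g(n)=\sum_{k=0}^{n-1}\rho_g(k)/W_g(k)$, which is increasing in $n$. The policy earns $\mathsf E[H_g(X_g^*(1))]$ on itinerary $g$.

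By (ii) and Lemma A.1, $X_g^*(1)\ge X_g(\hat\tau_g\wedge1)$. Thus
$$\begin{aligned}\mathsf E[H_g(X_g^*(1))]&\ge V_g-\int_0^1\lambda_h\,\mathsf E\big[\rho_g(X_g(s))\,Q_h(s)\,\mathbb 1(\hat\tau_g\le s)\big]\,ds\\&\ge V_g-\int_0^1\lambda_h\,\mathsf E[\rho_g(X_g(s))]\;\mathsf P[\hat\tau_g\le s]\,ds\\&\ge V_g-\int_0^1\frac{\beta V_g}s\,2Ls^\kappa\,ds\ =\ \Big(1-\frac{2\beta L}\kappa\Big)V_g.\end{aligned}$$
The second inequality uses $Q_h\le1$ and Harris's inequality. The third uses (A.3) and (A.7).

Finally, $2\beta L/\kappa=\frac43\sqrt{L/c_{\min}}\le2\varepsilon$. Summing over $g$ and applying Proposition 3 gives
$$\mathsf E[Z]\ge(1-2\varepsilon)(1-7\varepsilon)\,z^{\rm CDLP}\ge(1-9\varepsilon)\,z^{\rm CDLP}.\qquad∎$$

### A.6. Proof of Theorem 2

Let $\delta=\sqrt{5\beta\ln(mc_{\min})/c_{\min}}$. We may assume that $5\varepsilon+\delta<1$. Run Algorithm 1 with this slack and the constant rates $\lambda_h$.

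In the free process, the markets evolve independently and do not use time. The law of $\mathbf X(1)$, and hence $V_g=\mathsf E[H_g(X_g(1))]$, is therefore the same for all intensities with the given totals. So is the probability of the event
$$\mathcal B=\{K_f(1)\ge c_f\text{ for some }f\}.$$

We bound this probability using constant rates. By (A.3) at $s=1$, the expected booking rate of $g$ after time 1 is at most $\beta\,\mathsf E[X_g(1)]$. Choose $\gamma$ so that $e^\gamma=1+\delta/(2\beta)$. Then
$$\mathsf E[K_f(e^\gamma)]\le(1+\delta/2)(1-\delta)c_f\le(1-\delta/2)c_f.$$
Also $\gamma\ge2\delta/(5\beta)$, because $\ln(1+x)\ge4x/5$ on $[0,1/2]$. Lemma A.3 with $t=1$, Markov's inequality, and the union bound give
$$\mathsf P[\mathcal B]\le m\exp\Big(-\frac{\delta^2c_{\min}}{5\beta}\Big)=\frac1{c_{\min}}.$$

Now take arbitrary intensities. The actual and free processes agree until some $K_f$ reaches $c_f$, which happens only on $\mathcal B$. The indicator of $\mathcal B$ is increasing in $\xi$. By Harris's inequality, the expected revenue lost on $g$ is at most
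$$\int_0^1\lambda_h(s)\,\mathsf E\big[\rho_g(X_g(s))\,\mathbb 1(\mathcal B)\big]\,ds\le\mathsf P[\mathcal B]\int_0^1\lambda_h(s)\,\mathsf E[\rho_g(X_g(s))]\,ds\le\frac{\beta V_g}{c_{\min}}\le\varepsilon V_g.$$
By Proposition 3, $\mathsf E[Z]\ge(1-\varepsilon)(1-4\varepsilon-\delta)z^{\rm CDLP}\ge(1-5\varepsilon-\delta)z^{\rm CDLP}$. ∎

### A.7. Proof of Theorem 3

When open, the high and low fares sell at rates $c/2$ and $c$, so $z^{\rm CDLP}=3c/2$. Let $n$ be the number of sales by time 1. Let $I$ be the amount of time in $[0,1]$ during which the high fare is closed. Revenue equals $n$ plus the number of high-fare sales. Hence
$$3c/2-\mathsf E[Z]=\mathsf E\big[c-n+(c/2)I\big].\tag{A.8}$$

Run a sales-based policy indefinitely. Let $k\le c$ be its total number of sales, and let $T$ be the time of its last sale. Nothing is open after $T$, because an open product would eventually sell. Thus $I\ge(1-T)^+$.

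Condition on the initial randomization and on the complete list of products sold. It suffices to show that the conditional expectation of $c-n+(c/2)I$ is at least $\sqrt c/26$. If $k\le c/2$, it is at least $c/2$.

Suppose that $k>c/2$. Conditionally, $T$ is a sum of $k$ independent exponential variables with rates in $[c/2,3c/2]$. By memorylessness, $\mathsf E[(T-1)^+]\le(2/c)\,\mathsf E[k-n]$. Therefore,
$$\mathsf E\big[c-n+(c/2)I\big]\ge\frac c2\,\mathsf E|T-1|\ge\frac c4\,\mathsf E\big|T-\mathsf E[T]\big|.$$
The variance $s^2$ of $T$ is at least $k\,(2/(3c))^2\ge2/(9c)$. A sum of independent exponential variables has fourth central moment at most $9s^4$. Hölder's inequality then gives $\mathsf E|T-\mathsf E[T]|\ge s^3/\sqrt{9s^4}=s/3$. The conditional expectation is thus at least $\sqrt{2c}/36\ge\sqrt c/26$. By (A.8), this proves the first claim.

For the second claim, note that the instance has independent Poisson demand. After rescaling time, the request rates are $1/2$ and $1$, and the horizon is $c$. For fixed rates, fares, and resource requirements, Bumpensanti and Wang (2020) give a policy whose expected revenue is within a constant of the expected hindsight optimum, uniformly in the horizon and the capacities. Each market has a single product, so accepting or rejecting a request is equivalent to having that product open or closed.

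The hindsight optimum here is $(c\wedge N_1)+\big(c\wedge(N_1+N_2)\big)$, where $N_1$ and $N_2$ are independent Poisson variables with means $c/2$ and $c$. By Poisson tail bounds, its expectation is $3c/2-o(1)$. Hence the optimal policy earns $3c/2-O(1)$. ∎
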